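# Monotone Rearrangement and Polynomial Time Approximation for Spectrum Management with Weak Crosstalk

Claude

*Autonomous unpublished manuscript*

**Abstract**

In dynamic spectrum management, $K$ users who treat interference as noise choose their transmit spectra to maximize a system utility, subject to individual power budgets and a spectral mask. Luo and Zhang gave a polynomial time approximation scheme for the continuous formulation restricted to FDMA strategies, and asked for other tractable cases. We remove the FDMA restriction for two classes of networks. In the first, the crosstalk coefficients lie in an interval $[c,\Delta c]$, with $\Delta$ fixed and $cK\le 1/(4\Delta^2)$. In the second, the crosstalk matrix, which may carry self-interference on its diagonal, satisfies $A^2\le A$ entrywise. For both classes and every concave, nondecreasing, Lipschitz utility, an $\epsilon$-optimal spectrum can be computed in time polynomial in $K$, $1/\epsilon$ and the input length. Nothing is assumed about signal-to-noise ratios or near-far effects, and the per-tone problems need not be convex. The proof rests on a rearrangement theorem for received power spectra. Unless P = NP, no such scheme exists if the first condition is relaxed to $cK\le K^\eta$ (for fixed $\eta>0$ and $\Delta>1$), or the second to $A^2\le\kappa A$ (for fixed $\kappa>1$).

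**Keywords:** Spectrum management, sum-rate maximization, hidden convexity, supermodularity, rearrangement, $\epsilon$-approximation

## I. Introduction

The continuous formulation of the dynamic spectrum management (DSM) problem has no duality gap [13], [22]. It can therefore be attacked by pricing rate and power and optimizing each frequency separately. The per-tone problem that remains is, however, a nonconvex program in $K$ variables. Optimal spectrum balancing [3] solves it by exhaustive search, at a cost exponential in $K$.

Luo and Zhang [14] avoided this cost by allowing one user per frequency (FDMA). They identified this restriction as a major limitation, and asked for other settings in which the dual problem is solvable in polynomial time. FDMA is optimal under strong crosstalk when the mask does not bind [7], [23]. Digital subscriber line (DSL) systems typically operate at the other extreme. Their crosstalk coefficients are small, many users share each tone, and the difficulty comes from high signal-to-noise ratios (SNR) and very unequal received powers. This paper gives a fully polynomial time approximation scheme for a regime of that kind.

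### Existing work

The discretized problem is NP-hard [13], and its complexity in terms of the numbers of users and tones is classified in [10]. Its duality gap was estimated in [14] and later by Shapley–Folkman arguments [2]. Such estimates do not make the dual function easier to evaluate. Successive convex approximation [16] is fast, but guarantees only a stationary point.

The polynomial time methods with overlapping spectra that we know of for general $K$ work where the problem is convex after a change of variables. Geometric programming applies when all active users are taken to have high signal-to-interference-plus-noise ratio (SINR) [4]. The closest earlier work is that of Tan, Chiang and Srikant [19] and Tan, Friedland and Low [20]. They obtain convex reformulations when certain matrices, built from the crosstalk, the noise levels and the power limits, have nonnegative quasi-inverses. Related convexity conditions for networks with self-interference are used in [9].

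We borrow the quasi-inverse and the use of received powers as variables from this line of work. Our hypotheses involve the crosstalk alone, and they do not imply convexity. An inequality resembling $A^2\le A$, stated for SNR exponents, appears in Yi and Caire's study of generalized degrees of freedom [21].

### Summary of contributions

1. **Rearrangement.** For a flat channel whose crosstalk matrix has a nonnegative quasi-inverse, every spectrum is dominated by one in which all $K$ received power spectra are nondecreasing in frequency. The rate region is then described exactly by convex constraints on $2K$ one-dimensional distributions (Theorem 1).
2. **Approximation.** The unrestricted continuous DSM problem has a fully polynomial time approximation scheme for two classes of frequency selective channels (Theorem 2). One is the quasi-invertible class, which includes $A^2\le A$. The other consists of networks in the model of [14] whose crosstalk has fixed spread $\Delta$ and total strength at most $1/(4\Delta^2)$.
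3. **Limits.** Unless P = NP, the constant 1 in $A^2\le A$ cannot be increased, and the crosstalk level $1/K$ cannot be raised by any power of $K$ (Theorem 3).

### Discussions

In terms of transmit powers, users compete: raising one power lowers the return on another. In terms of received powers, and under our hypotheses, they become complements, so that supermodular optimization is relevant. The obstacle is that the feasible received powers do not form a lattice. We overcome it with a second property, the convexity of a rate in its interference. These two properties together make a relaxation over marginal distributions exact.

## II. Primal and Dual Formulations

Vector and matrix inequalities are entrywise. Let $r(s,z)=\log(1+s/z)$. At frequency $f\in[0,1]$, user $k$ has noise level $\sigma_k(f)>0$, and the normalized crosstalk matrix is $A(f)=(\alpha_{kj}(f))\ge0$. We allow self-interference $0\le\alpha_{kk}\le1$. The model of [14] is the case $\alpha_{kk}=0$. The problem is

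$$
\begin{array}{ll}
\max & H(R_1,\dots,R_K)\\
\text{s.t.} & R_k=\displaystyle\int_0^1 r\big(s_k(f),\,\sigma_k(f)+(A(f)s(f))_k\big)\,df,\\
& \displaystyle\int_0^1 s_k(f)\,df\le P_k,\quad 0\le s_k(f)\le S_{\max},\quad s_k\text{ measurable}.
\end{array}\tag{$P_c$}
$$

Throughout, $H$ is concave, nondecreasing, computable in polynomial time, and $L$-Lipschitz in the maximum norm, with $L\ge1$. Weighted sum-rates and the minimum rate are examples.

The channel is constant on each of $N$ equal tones. The data are rational, with total bit length $\ell\ge K$. If instead the rate functions are $L$-Lipschitz in $f$, as in [14], sampling the channel at $\lceil L^2/\epsilon\rceil$ points changes the utility of every spectrum by at most $\epsilon$. Logarithms and square roots are evaluated to polynomially many digits.

Evaluating the Lagrangian dual function amounts to solving, on each tone and for $\lambda,\mu\ge0$,

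$$
\max_{0\le s_k\le S_k}\ \Phi(s):=\sum_k\lambda_k\,r\big(s_k,\sigma_k+(As)_k\big)-\mu^{\mathrm T}s .\tag{1}
$$

We consider two conditions on the crosstalk matrix of a tone.

**(Q) Nonnegative quasi-inverse.** The matrix $I+A$ is invertible, and $B:=I-(I+A)^{-1}=A(I+A)^{-1}\ge0$.

**(W) Weak crosstalk of spread $\Delta\ge1$.** We have $\alpha_{kk}=0$, and positive numbers $c_k,d_k$ are given with

$$
c_k\le \frac{d_k\alpha_{kj}}{d_j}\le\Delta c_k\quad(j\ne k),\qquad \sum_kc_k\le\delta\le\frac1{4\Delta^2}.
$$

The factors $d_k$ absorb near-far attenuation. The simplest case of (W) is $c\le\alpha_{kj}\le\Delta c$ for $j\neq k$, with $cK\le1/(4\Delta^2)$.

Condition (Q) holds whenever $A^2\le A$, that is, whenever total two-hop crosstalk never exceeds direct crosstalk. Indeed, the powers of $A$ then decrease to a limit, so the spectral radius is at most 1 and $-1$ is not an eigenvalue. For $0<\tau<1$ we have

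$$
\tau A(I+\tau A)^{-1}=(\tau A-\tau^2A^2)\sum_{i\ge0}(\tau A)^{2i}\ge0,
$$

and we let $\tau\to1$.

Under (Q), the identity $I+A=I+B(I+A)$ bounds the partial sums of $\sum_iB^i$. Hence $I+A=\sum_{i\ge0}B^i$. In particular, (Q) with $\alpha_{kk}=0$ forces the interference graph to be acyclic. Mutual interference without self-interference is the subject of (W).

**Example.** Take $K=2$, $\alpha_{21}=1$ and all other coefficients zero, so that $A^2=0$. Let $S_1=S_2=\sigma_2=\lambda_2=1$, $\mu=0$ and $\lambda_1=\sigma_1/3$, with $\sigma_1$ large. Then both $(0,1)$ and $(1,1)$ are strict local maxima of (1). Disjoint copies give instances of (Q) with $2^{K/2}$ local maxima.

## III. Rearrangement Analysis

For a bounded random variable $Z$, let $Z^\uparrow:(0,1)\to\mathbb R$ be its quantile function. For vectors, this is taken coordinatewise. Write $V\sqsubseteq Z$ if $\mathbb E\varphi(V)\le\mathbb E\varphi(Z)$ for every convex nonincreasing $\varphi$. Each of the following is equivalent to $V\sqsubseteq Z$ [17, Section 4.A], the last by Strassen's theorem [18]:

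- $\mathbb E(\tau-V)_+\le\mathbb E(\tau-Z)_+$ for all real $\tau$;
- $\int_0^pV^\uparrow\ge\int_0^pZ^\uparrow$ for all $p\in[0,1]$;
- there is a coupling with $\mathbb E[Z\mid V]\le V$.

**Theorem 1.** *Suppose that the channel is flat and satisfies (Q). There is a feasible spectrum with rates at least $R_1,\dots,R_K$ if and only if there are bounded nonnegative random variables $U_k,V_k$ such that, for every $k$,*

$$
\begin{gathered}
0\le U_k^\uparrow-V_k^\uparrow\le S_{\max},\qquad V_k\sqsubseteq (BU^\uparrow)_k,\\
\mathbb EU_k-\mathbb EV_k\le P_k,\qquad \mathbb E\log(\sigma_k+U_k)-\mathbb E\log(\sigma_k+V_k)\ge R_k .
\end{gathered}\tag{2}
$$

*These constraints are convex in $R$ and the $2K$ marginal distributions. The spectrum $s$ can be chosen so that every coordinate of $(I+A)s(f)$ is nondecreasing in $f$.*

Recall that $\psi$ is supermodular if $\psi(x\vee y)+\psi(x\wedge y)\ge\psi(x)+\psi(y)$. We need Lorentz's inequality [11] on a sublattice. Its use in optimization goes back to Lovász [12]; see also [1].

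**Lemma 1.** *Let $\psi$ be continuous and supermodular on a closed sublattice $\mathcal D\subset\mathbb R^d$, and let $Z$ be a bounded random vector in $\mathcal D$. Then $Z^\uparrow\in\mathcal D$ almost everywhere, and $\mathbb E\psi(Z)\le\int_0^1\psi(Z^\uparrow)$. The right-hand side is a concave function of the marginal distributions of $Z$.*

*Proof.* Suppose first that $Z$ is uniform on a finite list of points. Run the comparisons of bubble sort, each time replacing a pair $(x,y)$ by $(x\wedge y,x\vee y)$. This sorts all coordinates at once, stays in $\mathcal D$, and never decreases the sum of $\psi$. The general case follows by weak approximation, under which quantile functions converge almost everywhere. For concavity, apply the inequality to a mixture of two sorted vectors. ∎

The next result is more general than Theorem 1 requires, because we also need it for (W). Let $X=\prod_k[a_k,b_k]\subset\mathbb R_+^K$. Let $Y=\prod_kY_k$ with $Y_k=[0,\infty)$, except that $Y_k=\{0\}$ is allowed when row $k$ of $A$ vanishes. Call a continuous function $F(s,v)$ on $X\times Y$ *admissible* if

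- it is convex and nonincreasing in each $v_k$, and
- $(u,v)\mapsto F(u-v,v)$ is supermodular on the lattice $\mathcal D=\{(u,v):u-v\in X,\ v\in Y\}$.

Here $v$ stands for interference and $u=s+v$ for received power. The physical relation $v=As$ is equivalent to $v=Bu$.

**Proposition 1.** *Let $A$ satisfy (Q). Let $(s,v)$ be a bounded random vector in $X\times Y$, put $u=s+v$, and suppose that*

$$
v_k\sqsubseteq(Bu^\uparrow)_k\quad\text{for all }k.\tag{3}
$$

*Then there is a measurable $\hat s:[0,1]\to X$, with $(I+A)\hat s$ nondecreasing, such that*

$$
\int_0^1F(\hat s(f),A\hat s(f))\,df\ \ge\ \mathbb EF(s,v)\quad\text{for every admissible }F .
$$

*Moreover, (3) holds whenever $v\ge Bu$ almost surely.*

*Proof.* For convex $\varphi$, the function $u\mapsto\varphi((Bu)_k)$ is supermodular, since $B\ge0$. The last assertion therefore follows from Lemma 1.

Put $\bar v=Ab+M(I+A)\mathbf 1$, with $M$ so large that $v\le\bar v$. Then $B(b+\bar v)\le\bar v$. Let $\mathcal P$ be the set of laws on $X\times(Y\cap[0,\bar v])$ that satisfy (3) and give every admissible function at least its original expectation. This set is nonempty and weakly compact. Choose a law in $\mathcal P$ that maximizes $\sum_k\mathbb Ee^{-v_k}$, and let $(s,v)$ now have this law.

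We claim that $v_k$ has the same distribution as $(Bu^\uparrow)_k$ for every $k$. Suppose that this fails for some $k$. By Strassen's theorem, we can draw $v_k'$ with the latter distribution so that

$$
\mathbb E[v_k'\mid s,v]\le v_k .
$$

Keep $s$ and the other coordinates of $v$, and put $u'=s+v'$. Then $v'\le\bar v$. By Jensen's inequality, no admissible function loses expectation.

Jensen's inequality also gives $u_k\sqsubseteq u_k'$. The vectors $Bu^\uparrow$ and $Bu'^\uparrow$ are nondecreasing, so their coordinates are their own quantile functions. The quantile form of the order, together with $B\ge0$, now gives

$$
(Bu^\uparrow)_j\sqsubseteq(Bu'^\uparrow)_j\quad\text{for every }j.
$$

Thus (3) holds for $(s,v')$, including at $j=k$, and the new law belongs to $\mathcal P$. But $v_k'\ne v_k$ with positive probability, so $\mathbb Ee^{-v_k'}>\mathbb Ee^{-v_k}$. This contradiction proves the claim.

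Hence $v^\uparrow=Bu^\uparrow$ almost everywhere. Set $\hat s=u^\uparrow-v^\uparrow$, which lies in $X$ by Lemma 1. Then $u^\uparrow=(I+A)\hat s$ and $v^\uparrow=A\hat s$. Lemma 1, applied to $F(u-v,v)$, gives the required inequality. ∎

*Proof of Theorem 1.* Given a feasible spectrum, take $U=(I+A)s(f)$ and $V=As(f)$ with $f$ uniform. Lemma 1 and the last assertion of Proposition 1 give (2).

Conversely, apply Proposition 1 to $(U^\uparrow-V^\uparrow,V^\uparrow)$. The functions $-s_k$ and

$$
r(s_k,\sigma_k+v_k)=\log(\sigma_k+u_k)-\log(\sigma_k+v_k)
$$

are admissible. Hence $\hat s$ is feasible and attains the rates.

The first constraint in (2) says that

$$
\Pr(V_k>\tau)\le\Pr(U_k>\tau)\le\Pr(V_k+S_{\max}>\tau)\quad\text{for all }\tau,
$$

which is linear in the distributions. The second says that

$$
\mathbb E(\tau-V_k)_+\le\int_0^1\big(\tau-(BU^\uparrow)_k\big)_+\quad\text{for all }\tau.\tag{4}
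$$

Its left side is linear and its right side is concave by Lemma 1. The other two constraints are linear. ∎

## IV. A Polynomial Time Approximation Scheme without FDMA

Let $\bar R=\lceil\log(1+S_{\max}/\min_{k,f}\sigma_k(f))\rceil$, an upper bound on all rates.

**Theorem 2.** *Let $0<\epsilon<1$. A deterministic algorithm finds a feasible spectrum whose utility is within $\epsilon$ of the optimal value of $(P_c)$*

1. *in time $(\ell L/\epsilon)^{O(1)}$, if every tone satisfies (Q);*
2. *in time $(\ell\Delta L/\epsilon)^{O(1+\delta\Delta^9)}$, if every tone satisfies (W) with parameters $\Delta,\delta$.*

*In the same time, it finds a feasible spectrum that is constant on each tone and is within $\epsilon+2KL\bar R/N$ of this value.*

The constants in the exponents are absolute. Thus the second scheme is fully polynomial for every fixed $\Delta$.

### A. Polynomial time solvability of the per-tone problem

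Call $F$ *$(\theta,\Lambda)$-stable*, where $\theta>0$ and $\Lambda\ge1$, if the following holds for all $0<\eta\le1/10$, all $s,s'\in X$ and all $v'\in Y$, with $v=As$:

$$
\left.\begin{array}{l}0\le s-s'\le\eta(\theta\mathbf 1+s+v)\\ 0\le v'-v\le\eta(\theta\mathbf 1+v)\end{array}\right\}\ \Longrightarrow\ F(s',v')\ge F(s,v)-\Lambda\eta .
$$

**Proposition 2.** *Let $A$ satisfy (Q), with $\alpha_{kk}\le1$. Let $F$ be admissible, $(\theta,\Lambda)$-stable and computable in polynomial time. Then $F(s,As)$ can be maximized over $X$ to within $\epsilon$ in time polynomial in $\Lambda/\epsilon$ and the bit length of the data, including $\theta$.*

The proof, in Appendix A, solves a discretization of the relaxation (3).

**Proposition 3.** *Let $\ell$ include the bit lengths of $\lambda$, $\mu$ and the $S_k$, and put $\Lambda_0=1+\|\lambda\|_1$. Problem (1) can be solved to within $\epsilon$ in time $(\ell\Lambda_0/\epsilon)^{O(1)}$ under (Q), and in time $(\ell\Delta\Lambda_0/\epsilon)^{O(1+\delta\Delta^9)}$ under (W).*

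Under (Q), this is Proposition 2 applied to

$$
F(s,v)=\sum_k\lambda_kr(s_k,\sigma_k+v_k)-\mu^{\mathrm T}s,
$$

which is admissible and $(\min_k\sigma_k,3\Lambda_0)$-stable.

Under (W), the diagonal of $A(I+A)^{-1}$ is negative for $K\geq 2$, and supermodularity can fail for users with high SINR. Appendix B repairs this by fixing the powers of $O(1+\delta\Delta^9)$ users. The convexity of their rates in the interference outweighs all the adverse terms.

### B. Generating a feasible spectrum

This step is the dual subgradient method with primal averaging [15], followed by a subdivision of tones as in [14].

First lower the mask of user $k$ to $S_k=\min\{S_{\max},P_k\bar RL/\epsilon\}$. A feasible $s_k$ exceeds $S_k$ on a set of measure at most $\epsilon/(\bar RL)$. Switching it off there costs at most $\epsilon$ in utility, for all users together.

For a spectrum obeying these masks, put $\rho_k=P_k^{-1}\int s_k$ and $p(s)=(R,-\rho)$. This vector lies in the box $[0,\bar R]^K\times[-\bar RL/\epsilon,0]^K$. Let $D$ be an integer upper bound, of polynomial size, on the diameter of the box. Define

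$$
J(R,-\rho)=H(R)-L\sum_k(\rho_k-1)_+ .
$$

The function $J$ is concave, nondecreasing and $L'$-Lipschitz in the Euclidean norm, with $L'=2KL$.

Dividing $s_k$ by $\rho_k>1$ lowers $R_k$ by at most $\log\rho_k\le\rho_k-1$, and lowers no other rate. Hence any spectrum $s$ obeying the masks can be rescaled to a feasible one of utility at least $J(p(s))$.

**Algorithm 1**

*Phase I.* Put $\beta=\epsilon/D^2$, $T=\lceil(L'D/\epsilon)^2\rceil$ and $y^1=0$. For $i=1,\dots,T$:

1. Find $x^i$ maximizing the concave function $J(x)-y^i\cdot x$ over the box, to within $\epsilon$.
2. Use Proposition 3 on each tone to find $s^i$, constant on tones, that maximizes $y^i\cdot p(s)$ to within $\epsilon$.
3. Set $y^{i+1}=[\,y^i+\beta(x^i-p(s^i))\,]_+$.

*Phase II.* Split each tone into $T$ equal slots, use $s^i$ on the $i$th slots, and rescale to meet the budgets.

*Proof of Theorem 2.* Let $p^*$ be the vector of any feasible spectrum obeying the lowered masks. Steps 1 and 2 give

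$$
y^i\cdot(x^i-p(s^i))\le J(x^i)-J(p^*)+2\epsilon.
$$

Let $\bar x$ and $\bar p$ be the averages of the $x^i$ and the $p(s^i)$, and put $y=y^{T+1}$. Expanding $\|y^{i+1}\|^2$, summing, and using the concavity of $J$, we obtain

$$
\|y\|^2\le2\beta T\big(J(\bar x)-J(p^*)+2\epsilon\big)+\beta^2D^2T .
$$

Step 3 also gives $\bar x-\bar p\le y/(\beta T)$. Therefore

$$
J(\bar p)\ge J(\bar x)-\frac{L'\|y\|}{\beta T}\ge J(p^*)-2\epsilon-\frac{\beta D^2}2-\frac{L'^2}{2\beta T}\ge J(p^*)-3\epsilon .
$$

Before rescaling, the spectrum of Phase II has vector $\bar p$. The output is thus $4\epsilon$-optimal, and we replace $\epsilon$ by $\epsilon/4$. Since $\|y^i\|\le\beta DT$, the time bounds follow from Proposition 3.

For the last assertion, regard the $NT$ slot widths as nonnegative variables. They satisfy $N$ equations fixing the tone widths and $2K$ equations fixing $\bar p$. A basic solution has at most $N+2K$ positive entries, so it splits at most $2K$ tones. Switching those tones off before rescaling lowers each rate by at most $2K\bar R/N$. ∎

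### C. Limits of the two conditions

**Theorem 3.** *Unless P = NP, neither of the following classes admits an algorithm that finds an $\epsilon$-optimal solution of $(P_c)$ in time polynomial in $\ell$ and $1/\epsilon$:*

1. *networks with $A^2\le\kappa A$, for any fixed $\kappa>1$;*
2. *networks with $c\le\alpha_{kj}\le\Delta c$ for $j\ne k$ and $cK\le K^\eta$, for any fixed $\Delta>1$ and $\eta>0$.*

*This holds even for flat channels with $\alpha_{kk}=0$, equal noise levels, equal budgets, and $H$ a weighted average of the rates.*

The proof is given in Appendix C.

## V. Discussions

Lyapunov's theorem shows that the continuous rate region is convex, but gives no way to optimize over it. Under (Q), Theorem 1 replaces a distribution on $K$-dimensional power vectors by $2K$ distributions on the line. This is what removes the exponential dependence on $K$, and the same mechanism underlies the result for (W).

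The algorithms settle a question of complexity and are not practical as they stand. They use the ellipsoid method, and the constant in the exponent under (W) is very large. We do not know whether that exponent must grow with $\Delta$. The range of total crosstalk between $1/(4\Delta^2)$ and $K^{o(1)}$ also remains open.

## Appendix A. Proof of Proposition 2

Put $G=I+A=\sum_iB^i$. Then $G_{kj}$ is the total $B$-weight of the walks from $k$ to $j$. Splitting a walk at its first visit to $i$ gives $G_{ki}G_{ij}\le G_{ii}G_{kj}\le2G_{kj}$. Hence $G^2\le2KG$.

Fix $\eta\le1/10$, and put $\xi=\eta/(4K)$ and $\theta'=\theta/\|G\|_\infty$. Let $\mathcal G$ consist of the numbers $\theta'((1+\xi)^i-1)$, $i\ge0$, that are at most $2(\theta+\|Gb\|_\infty)$. This grid has polynomial size. Rounding a number $x$ in its range down to the grid loses at most $\xi(\theta'+x)$.

Consider the following program over the distributions of $V_k$ on $\mathcal G\cap Y_k$ and of $U_k$ on $a_k+\mathcal G$:

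$$
\max\int_0^1F(U^\uparrow-V^\uparrow,V^\uparrow)\quad\text{s.t.}\quad a\le U^\uparrow-V^\uparrow\le b,\quad V_k\sqsubseteq(BU^\uparrow)_k\ \ \forall k.\tag{5}
$$

Let $F^*=\max_{s\in X}F(s,As)$. By Proposition 1, the value of (5) is at most $F^*$.

*The value of (5) is at least $F^*-\Lambda\eta$.* Let $s$ attain $F^*$, and put $v=As$ and

$$
y=v+\theta'G\mathbf 1=G(Bs+\theta'\mathbf 1).
$$

Then $\theta'\mathbf 1+v\le y\le\theta\mathbf 1+v$ and $y\le Gy\le2Ky$. Let $\tilde v=v+2\xi Gy$, so that $\tilde v\le v+\eta y$. Round $\tilde v$ down to $v'\in\mathcal G^K$, which loses at most $2\xi y$. Since $v=B(s+v)$ and $G-I=BG$,

$$
v'\ge v+2\xi(Gy-y)=B(s+\tilde v)\ge B(s+v').
$$

In particular, $v\le v'\le v+\eta(\theta\mathbf 1+v)$. Where $Y_k=\{0\}$, reset $v_k'=0$. This preserves these bounds and $v'\ge B(s+v')$, because row $k$ of $B$ vanishes.

Next round $s_k+v_k'$ down to $u_k'\in a_k+\mathcal G$. Since $v_k'\in\mathcal G$, the vector $s'=u'-v'$ satisfies $a\le s'\le s$. Also $s-s'\le\eta(\theta\mathbf 1+s+v)$ and $Bu'\le v'$. The point mass at $(u',v')$ is therefore feasible in (5), and stability gives the bound.

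*Program (5) is solvable in polynomial time.* As in Theorem 1, the first constraint is a system of linear inequalities, and the second is (4). The difference between the two sides of (4) is piecewise linear in $\tau$. For given distributions, it suffices to test the polynomially many values taken by $V_k$ and $(BU^\uparrow)_k$.

For fixed $\tau$, the right side of (4) is concave and piecewise linear in the probabilities. There is one piece for each ordering of the cumulative probabilities of the $U_j$, and an active piece is found by sorting. The feasible set is thus a rational polytope, with inequalities of polynomial bit length and a polynomial time separation oracle.

The objective is concave by Lemma 1, and is also evaluated by sorting. The ellipsoid method maximizes a polynomial time computable concave function over such a polytope, to any prescribed accuracy, in polynomial time [6, Chapters 4 and 6]. We can therefore estimate $F^*$ to within $2\Lambda\eta$.

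*Finding a maximizer.* The hypotheses on $F$ pass to sub-boxes of $X$. For $k=1,\dots,K$ in turn, try each value of $s_k$ in $(a_k+\mathcal G)\cap[a_k,b_k]$, estimate the resulting optimal value, and keep the best choice.

Rounding one coordinate of $s$ down to this grid loses at most $\Lambda\eta$. This follows from stability with $v'=v$, and then from monotonicity in $v$. The total loss is $O(K\Lambda\eta)$, so it suffices to take $\eta$ of order $\epsilon/(K\Lambda)$. ∎

## Appendix B. Proof of Proposition 3 under (W)

Replacing $s_k$ by $d_ks_k$ and rescaling $\sigma_k,\mu_k,S_k$, we may assume that $c_k\le\alpha_{kj}\le\Delta c_k$ for $j\ne k$. Users with $\lambda_k=0$ are switched off and removed. Put

$$
\gamma=2\Delta^2\delta\le\tfrac12,\qquad n=\lceil2^{25}\Delta^7\gamma\rceil=O(1+\delta\Delta^9).
$$

Let $q_k$ be a power of two with

$$
2^{13}\Delta^2\gamma c_k\le q_k^{-2}<2^{15}\Delta^2\gamma c_k.\tag{6}
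$$

If $q_k<6\Delta^2$, then $c_k>(36\cdot2^{15}\Delta^6\gamma)^{-1}$. So at most $n$ users have $q_k<6\Delta^2$.

### Step 1. Guessing the structure of a maximizer

Let $s^*$ maximize $\Phi$. If $\sum_ks_k^*\le\epsilon\min_k\sigma_k/\Lambda_0$, then $s=0$ is $\epsilon$-optimal. Otherwise, guess a power of two $t$ with $t/2\le\sum_ks_k^*\le t$. Define

$$
\nu_k=\sigma_k+c_kt,\qquad m_k=q_k\nu_k,\qquad \omega(s,z)=-\partial_zr(s,z)=\frac1z-\frac1{s+z}.
$$

Write $z_k^*=\sigma_k+(As^*)_k$, $\omega_k^*=\omega(s_k^*,z_k^*)$, $p_k=c_k\lambda_k\omega_k^*$ and $p=\sum_kp_k>0$.

Guess the set $E_0$ consisting of the users with $q_k<6\Delta^2$, the $n$ users with largest $s_k^*$, and one user with largest $p_k$. For $k\notin E_0$,

$$
s_k^*\le t/n,\qquad \sigma_k+c_kt/4\le z_k^*\le\sigma_k+\Delta c_kt,\qquad m_k\ge6\Delta^2\nu_k.\tag{7}
$$

For such $k$, the quantity $\tau_k=\mu_k+\sum_{i\ne k}\alpha_{ik}\lambda_i\omega_i^*$ lies between $(\mu_k+p)/2$ and $\Delta(\mu_k+p)$. By first-order optimality, $s_k^*$ is the projection of $\lambda_k/\tau_k-z_k^*$ onto $[0,S_k]$.

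Call $k\notin E_0$ *high* if $S_k\ge m_k$ and $\lambda_k\ge2\Delta m_k(\mu_k+p)$, and *low* otherwise. It follows that

$$
s_k^*\ge m_k\ \text{ for high users},\qquad s_k^*\le4\Delta m_k\ \text{ for low users}.
$$

As $p$ varies, the set of high users takes at most $K+1$ values, so we can guess it.

Let $E_1$ consist of the $n$ high users with largest

$$
w_k=\lambda_kc_k^2/\nu_k^2,
$$

or of all high users if there are fewer than $n$. Put $E=E_0\cup E_1$, so $|E|\le3n+1$. Let $\mathcal H$ be the remaining high users and $\mathcal L$ the low users.

For $k\in E$, guess $s_k^\circ\in[s_k^*-\eta_0(\sigma_k+s_k^*),\,s_k^*]$, where $\eta_0=\epsilon/(4\Lambda_0)$. We require $s_k^\circ\ge0$, and $s_k^\circ\ge m_k$ if $k\in E_1$. A geometric grid, with the point $m_k$ added, suffices. The other users range over

$$
X_k=[m_k,\min\{S_k,t\}]\quad(k\in\mathcal H),\qquad X_k=[0,\min\{S_k,4\Delta m_k,t\}]\quad(k\in\mathcal L).
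$$

There are $(\ell\Lambda_0/\epsilon)^{O(n)}$ guesses in all. We try each of them, abandon any run that is ill-defined or exceeds its time bound, and return the candidate with largest $\Phi$. It remains to analyze the correct guess.

### Step 2. A lower bound that is exact at the maximizer

We conjugate the rate in the interference, a familiar device (see, e.g., [8]). The function

$$
h(x)=\inf_{y>0}[\log(1+1/y)+xy]
$$

is concave, and $r(s,z)=\max_{\omega\ge0}[h(s\omega)-\omega z]$. For a compact interval $W\subset[0,\infty)$ and any real $z$, put

$$
r^W(s,z)=\max_{\omega\in W}\,[h(s\omega)-\omega z].
$$

Call $(s,z)$ *regular* if $z>0$ and $\omega(s,z)\in W$. The following facts are immediate.

- (a) The function $r^W$ is convex, nonincreasing and $(\max W)$-Lipschitz in $z$. For $z>0$, it is at most $r$.
- (b) At regular points, $r^W=r$. Elsewhere, $r^W=h(s\omega_0)-\omega_0z$ for an endpoint $\omega_0$ of $W$.
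- (c) For $s>0$, we have $\partial_sr^W=1/(s+\hat z)$, where $\hat z>0$ is such that $\omega(s,\hat z)$ is the maximizing $\omega$. If $\min W=0$, then $\hat z\ge z$.

For $s>0$, the gradient of $r^W$ is continuous and piecewise smooth. We may therefore check supermodularity through mixed second derivatives, piece by piece, and extend to $s=0$ by continuity.

Let $r_k=r$ for $k\in E$. For the other users let $r_k=r^{W_k}$, where

$$
W_k=[0,4/\nu_k]\quad(k\in\mathcal L),\qquad W_k=[(\sigma_k+2\Delta c_kt)^{-1},\,4/\nu_k]\quad(k\in\mathcal H).
$$

By (7), $\omega_k^*\le4/\nu_k$. For $k\in\mathcal H$, (6) and (7) give

$$
\frac{(z_k^*)^2}{s_k^*}\le\frac{\Delta^2m_k}{q_k^2}\le\frac{2^{15}\Delta^4\gamma c_kt}{n}\le c_kt,
$$

so $1/\omega_k^*=z_k^*+(z_k^*)^2/s_k^*\le\sigma_k+2\Delta c_kt$. Thus $\omega_k^*\in W_k$ in both cases. We also record that, since $\omega(s,z)\ge1/(2z)$ when $s\ge z$,

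$$
z\ge\nu_k/8\quad\text{at every regular point of }r_k\text{ with }s\ge z.\tag{8}
$$

Let $\tilde\Phi$ be $\Phi$ with each rate replaced by the corresponding $r_k$. Then $\tilde\Phi\le\Phi$, with equality at $s^*$. Lowering $s_k^*$ to $s_k^\circ$ for $k\in E$ reduces $\tilde\Phi$ by at most $-\Lambda_0\log(1-\eta_0)\le\epsilon/2$. It suffices to maximize $\tilde\Phi$ to within $\epsilon/2$ over $X=\prod_{k\notin E}X_k$, with the powers in $E$ fixed at $s^\circ$.

### Step 3. An auxiliary quasi-invertible matrix

Define $\hat A$ on the index set $\mathcal H\cup\mathcal L$ as follows. Its rows in $\mathcal H$ are zero. For $k\in\mathcal L$,

$$
\hat A_{kj}=2\alpha_{kj}\quad(j\ne k),\qquad\hat A_{kk}=2\gamma c_k .
$$

The entries of row $k$ are at most $2\Delta c_k$. For $k\in\mathcal L$, this gives $(\hat A^2)_{kj}\le4\Delta^2\delta c_k=2\gamma c_k\le\hat A_{kj}$. Hence $\hat A^2\le\hat A$, and (Q) holds. The quasi-inverse satisfies $0\le B\le\hat A$, because $\hat A=B+B\hat A$.

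Put $v=\hat As$ and $u=s+v$, so that $s=(I-B)u$. Let $\hat\sigma_k=\sigma_k+\sum_{j\in E}\alpha_{kj}s_j^\circ$. The interference plus noise of user $k$ equals

$$
\hat\sigma_k+\tfrac12v_k-\gamma c_ks_k\quad(k\in\mathcal L),\qquad z_k(u):=\hat\sigma_k+\sum_{j\notin E}\beta_{kj}u_j\quad(k\in\mathcal H\cup E),
$$

where $\beta_{kj}=\alpha_{kj}-\sum_{i\notin E}\alpha_{ki}B_{ij}$. The subtracted sum lies in $[0,\gamma c_k]$, so

$$
c_k/2\le\beta_{kj}\le\Delta c_k\quad(j\ne k),\qquad-\gamma c_k\le\beta_{kk}\le0.\tag{9}
$$

Take $Y_k=\{0\}$ for $k\in\mathcal H$, and write $u_k=s_k=s_k^\circ$ for $k\in E$. Define

$$
\begin{aligned}
g(u)&=\sum_{k\in\mathcal H\cup E}\lambda_kr_k(u_k,z_k(u)),\\
F(s,v)&=\sum_{k\in\mathcal L}\lambda_kr_k\big(s_k,\hat\sigma_k+\tfrac12v_k-\gamma c_ks_k\big)+g(s+v)-\mu^{\mathrm T}s .
\end{aligned}
$$

Then $F(s,\hat As)=\tilde\Phi(s)$.

### Step 4. $F$ is admissible

By (a) and (9), $F$ is convex and nonincreasing in $v_k$ for every $k\in\mathcal L$. We verify supermodularity in $(u,v)$.

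*Terms of low users.* Fix $k\in\mathcal L$, and put $e=\gamma c_k\le1/8$. The domain of $(u_k,v_k)$ contains the rectangle spanned by any two of its incomparable points, so it suffices to check the mixed derivative. At irregular points, the term is a concave function of $u_k-v_k$ plus an affine function, which is supermodular.

At a regular point $(s,z)$, the mixed derivative is $\lambda_k$ times

$$
\frac{(1-e)(\frac12-e)}{(s+z)^2}-\frac{e(\frac12+e)}{z^2}.
$$

This is nonnegative if $e(1+s/z)^2\le1/2$. That inequality is clear when $s\le z$. When $s>z$, (8) and $s\le4\Delta m_k$ give $1+s/z\le64\Delta q_k$, and the inequality follows from (6).

*The function $g$.* Its domain is given by $u_j\in X_j$ for $j\in\mathcal H$ and $u_j\ge0$ for $j\in\mathcal L$. Fix distinct $j,l\notin E$, and consider $\partial^2g/\partial u_j\partial u_l$. Each term $k\notin\{j,l\}$ contributes

$$
\lambda_k\beta_{kj}\beta_{kl}\,\partial_{zz}r_k\ge0 .
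$$

The term $k=j$ is present only if $j\in\mathcal H$. It contributes $\lambda_j\beta_{jl}(\partial_{sz}r_j+\beta_{jj}\partial_{zz}r_j)$, which vanishes at irregular points.

Suppose that $j\in\mathcal H$ is at a regular point. Since $\omega(s,z)\le1/z$,

$$
z_j(u)\le\sigma_j+2\Delta c_jt\le m_j\le u_j.\tag{10}
$$

By (8), $z_j(u)\ge\nu_j/8$. Now $\partial_{sz}r=-(s+z)^{-2}$ and $0\le\partial_{zz}r\le z^{-2}$. By (6) and (9), the contribution of $j$ is therefore at least

$$
-\lambda_j\Delta c_j\Big(\frac1{m_j^2}+\frac{64\gamma c_j}{\nu_j^2}\Big)\ge-2^{16}\Delta^3\gamma\,w_j.\tag{11}
$$

The same holds with $j$ and $l$ exchanged.

We show that the users in $E_1$ compensate for these two terms. By (9) and $u_j\le t$,

$$
z_j(u)\ge\sigma_j+\frac{c_j}2\sum_{i\ne j}u_i-\gamma c_jt,
$$

where the sum includes the users in $E$. Together with (10), this gives $\sum_iu_i\le6\Delta t$. Hence every $k\in E_1$ has

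$$
z_k(u)\le6\Delta^2\nu_k\le m_k\le s_k^\circ,\qquad\text{so}\qquad\partial_{zz}r\ge\frac3{4z_k(u)^2}\ge\frac1{48\Delta^4\nu_k^2}.
$$

By (9), such a user contributes at least $w_k/(192\Delta^4)$.

Since $\mathcal H\neq\emptyset$, the set $E_1$ has $n$ members, and $w:=\min_{k\in E_1}w_k\ge\max_{i\in\mathcal H}w_i$. The total contribution of $E_1$ is at least

$$
\frac{nw}{192\Delta^4}\ge2^{17}\Delta^3\gamma w,
$$

which covers both terms of the form (11). Thus $g$ is supermodular, and $F$ is admissible.

### Step 5. $F$ is stable

Take $\theta=\min_k\sigma_k$, and let $s,v,s',v'$ be as in the definition of stability, with $v=\hat As$. The price term can only improve. At $(s,v)$, the second argument $z_k$ of each $r_k$ is the true interference plus noise, so $z_k\ge\sigma_k$.

First change the first arguments only. For $k\in\mathcal L$, we have $\theta+s_k+v_k\le2(s_k+z_k)$. For $k\in\mathcal H$, we have $\theta+s_k+v_k\le2s_k$. By (c), each $r_k$ drops by at most $-\log(1-2\eta)$.

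Now change the second arguments. For $k\in\mathcal L$, the change is $O(\eta K\Delta\nu_k)$, because $s_k\le t$ and $v_k\le2K\Delta c_kt$.

For $k\in\mathcal H\cup E$, use $|u_j'-u_j|\le\eta(\theta+u_j)$ and $\sum_{j\notin E}u_j\le2\sum_{j\notin E}s_j$. The change is at most

$$
\eta\Delta c_k\Big(K\theta+2\sum_{j\notin E}s_j\Big).
$$

This is $O(\eta K\Delta\nu_k)$ for $k\in\mathcal H$, and $O(\eta K\Delta z_k)$ for $k\in E$.

For $k\notin E$, the function $r_k$ is $(4/\nu_k)$-Lipschitz in $z$. For $k\in E$, we have $r(s,z')\ge r(s,z)-(z'-z)_+/z$. Hence $F$ is $(\theta,O(K\Delta\Lambda_0))$-stable. Proposition 2, applied to $\hat A$ and $F$, completes the proof. ∎

## Appendix C. Proof of Theorem 3

Take a flat channel with $S_{\max}=1$, $P_k=1/2$, $\sigma_k=\sigma$ and $\alpha_{kk}=0$. Let $H$ be the average of the rates with weights $w_k\ge1$. Define

$$
Q(x)=\sum_kw_kx_k\big(\tfrac12x_k+(Ax)_k\big),\qquad Q_*=\min_{x\in[-1,1]^K}Q(x).
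$$

Let $M$ bound both $\sum_kw_k$ and $1+\|A\|_\infty$. For $s\in[0,1]^K$, Taylor's formula gives

$$
\Big|\sum_kw_kr(s_k,\sigma+(As)_k)-\frac{w^{\mathrm T}s}\sigma+\frac{Q(s)}{\sigma^2}\Big|\le\frac{M^4}{\sigma^3}.
$$

If $\sigma\ge2M^2$, the function $w^{\mathrm T}s/\sigma-Q(s)/\sigma^2$ is nondecreasing on $[0,1]^K$. Its integral is therefore maximized with all budgets exhausted.

Write $s=(\mathbf 1+x)/2$, so that $\int x=0$. Then

$$
\int Q(s)=\tfrac14\Big(Q(\mathbf 1)+\int Q(x)\Big)\ge\tfrac14\big(Q(\mathbf 1)+Q_*\big).
$$

Equality is attained by using a minimizer of $Q$ and its negative on the two halves of the band. Hence the optimal value of $\sum_kw_kR_k$ is within $M^4/\sigma^3$ of

$$
\frac{\sum_kw_k}{2\sigma}-\frac{Q(\mathbf 1)+Q_*}{4\sigma^2}.
$$

When $M$ is polynomially bounded, we may take $\sigma$ and $1/\epsilon$ polynomially large. An approximation scheme would then compute $Q_*$ to any inverse polynomial accuracy. We show that this determines the size $C$ of a maximum cut in a graph with $n$ vertices, which is NP-hard [5].

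*Part 1.* We may assume that $\kappa\in(1,2]$ is rational. Put $\zeta=1-1/\kappa\le1/2$. Create users $x_i,y_i$ for each vertex $i$, and a user $z_e$ for each edge $e=ij$, oriented arbitrarily. The nonzero coefficients are

$$
\alpha_{y_ix_i}=1,\qquad\alpha_{z_ey_j}=1,\qquad\alpha_{z_ex_j}=1/\kappa,\qquad\alpha_{z_ex_i}=\zeta .
$$

The only nonzero entries of $A^2$ are $(A^2)_{z_ex_j}=1$, so $A^2\le\kappa A$. Give the users $y_i$ weight $W=\lceil2n^3/\zeta^2\rceil$, and all others weight 1. Name each variable after its user, and put $b_i=x_i+y_i$. Then

$$
Q=\sum_i\Big(\frac W2b_i^2-\frac{W-1}2x_i^2\Big)+\sum_{e=ij}\Big(\frac{z_e^2}2+z_e\big(\zeta(x_i-x_j)+b_j\big)\Big).
$$

Let $x\in\{\pm1\}^n$ encode a maximum cut, and take $y=-x$ and $z_e=-\zeta(x_i-x_j)$. This gives

$$
Q_*\le Q_0:=-n(W-1)/2-2\zeta^2C.
$$

Conversely, each edge term is at least $-\zeta^2(x_i-x_j)^2/2-2|b_j|$. By convexity, $\sum_e(x_i-x_j)^2\le4C$ on the cube. Also $Wb^2/2-2n|b|\ge-2n^2/W$ for every $b$. Hence

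$$
Q_*\ge Q_0-2n^3/W\ge Q_0-\zeta^2 ,
$$

and $Q_*$ determines $C$.

*Part 2.* We may assume that $\Delta$ is rational and that the graph consists of two disjoint copies of one graph. It then has a maximum cut with equal sides. Let it have $m$ edges and adjacency matrix $\Gamma$.

Replace each vertex by $t$ users of weight 1, so that $K=nt$. Put $c=n/((\Delta-1)t)$. Let the crosstalk be $\Delta c$ between users of adjacent vertices, and $c$ between all other pairs of distinct users. For $t$ polynomially large in $n$, we have $c\le1/2$ and $cK=n^2/(\Delta-1)\le K^\eta$.

Let $\xi_i$ be the mean of $x$ over the users of vertex $i$. Then

$$
Q(x)=\big(\tfrac12-c\big)\|x\|^2+ct^2\Big(\sum_i\xi_i\Big)^2+K\,\xi^{\mathrm T}\Gamma\xi .
$$

The multilinear form $\xi^{\mathrm T}\Gamma\xi$ has minimum $2m-4C$ on the cube, attained at a point with $\sum_i\xi_i=0$. Thus

$$
K(2m-4C)\le Q_*\le K(2m-4C)+K/2,
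$$

and $Q_*$ again determines $C$. ∎
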